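# The Capacity of a Competitive Data Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data can be copied for free, which suggests that one pool of data sources can serve any number of buyers. When effort is hidden and there is no ground truth, however, each source must be paid by comparing its report with those of its peers. Westenbroek, Dong, Ratliff and Sastry found that competition in one family of such contracts is inefficient and can fail to have an equilibrium, and they called for better mechanisms.

We show that the failure is governed by a capacity that depends only on where the sources sample. Suppose $M$ aggregators estimate a $d$-parameter linear model from $N$ sources in general position. An equilibrium in contracts that do not reward added noise exists if and only if $N>Md$. For an arbitrary design, it exists exactly when the sources could be divided into $M$ exclusive data sets, each identifying the model, after any one source is removed. We also prove a sharp lower bound on the distortion of incentives below capacity. Contracts that do reward noise can restore efficiency when sources are exactly risk neutral. Under arbitrarily slight risk aversion, the same capacity governs these contracts too. Finally, if sources may decline individual offers, an equilibrium always exists, but incentives grow exponentially in the ratio of $M$ to the capacity.

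## I. Introduction

A buyer of data usually cannot see how much care went into producing it. Cai, Daskalakis and Papadimitriou [2] showed that a single buyer can overcome this at no cost. The buyer predicts each report from the other reports and penalizes the squared discrepancy. Westenbroek, Dong, Ratliff and Sastry [1] let several data aggregators offer these contracts to the same sources. They found that equilibria are typically inefficient and sometimes do not exist. They attributed this to the form of the contracts, and asked for mechanisms that cope with both moral hazard and the non-rivalry of data.

The difficulty comes from a feedback loop. When one aggregator makes a source more accurate, every rival contract that uses this source as a benchmark pays out more. The first aggregator can then reduce its own payments and keep the difference. It therefore strengthens its incentives, which gives its rivals more to capture in turn. One might hope to weaken this loop with better benchmarks, robust losses or bounded scores.

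This paper determines how far any such redesign can go. We attach to the regression design a number $\kappa$, its *capacity*, which equals $N/d$ for features in general position. Call a contract *noise-averse* if adding noise to the data never raises its expected payment. Our results are as follows.

1. An equilibrium in noise-averse contracts exists if and only if $M<\kappa$ (Theorem 1). Every such equilibrium is inefficient, by a sharp amount that diverges as $M$ approaches $\kappa$ (Theorem 2).
2. Without noise aversion, efficient equilibria exist for all demands exactly when the sources' variances can be identified from the residuals (Theorem 3).
3. That remedy needs exact risk neutrality. If sources are slightly risk averse, competition itself forces leave-one-out contracts. For $M\ge\kappa$, no equilibria with bounded effort survive as the frictions vanish (Theorem 4).
4. Letting sources choose among offers replaces nonexistence by incentives that are exponentially large in $M/\kappa$ (Theorem 5).

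The condition $M<\kappa$ has a simple meaning. A shared pool sustains $M$ competing buyers only if it is large enough to give each of them a separate data set. In this sense, hidden effort makes data rivalrous again.

Section II reviews earlier work and Section III sets up the model. Section IV proves the capacity theorem and the inefficiency bound. Section V treats unrestricted contracts, Section VI treats voluntary data sharing, and Section VII concludes.

## II. Related Literature

The first relevant line of work has a single purchaser. Peer prediction [3] pays an agent according to how its report relates to those of others. The leave-one-out contracts of [2] carry this idea to regression with costly effort.

A second line has several purchasers. The model we use was introduced in [4] and developed in [1]. Those papers fix the estimators and reduce the aggregators' first-order conditions to a linear system $a=\Xi a+\gamma$, which has a nonnegative solution when the spectral radius of $\Xi$ is below one. They do not determine when estimators with this property exist, or whether other contracts can do better. Wadhwa and Dong [5] show, for a broad class of contracts, that the division of the bill is indeterminate whenever an equilibrium exists. Other models place a broker between buyers and contributors [6], or study the pricing of existing data [7], [8]. To our knowledge, no earlier work gives an existence threshold or a quantitative inefficiency bound for this market that holds across contract forms.

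A third line is common agency [9] and its extension to many agents [10]. Benchmarking is known to cause excessive effort when different principals employ different agents [11], [12]. In our setting all principals employ all agents, and the unknown regression function puts a floor under the amount of benchmarking.

Several tools are borrowed. Theorem 4 uses the observation of [9] that the aggregate contract minimizes cost, the device of summing the principals' objectives [13], and Holmström's sufficient statistic argument [14]. Theorem 1 uses Edmonds' base packing theorem [15] and the reweighting method of Barthe [16] and Forster [17]. The trace argument in Lemma 2 is the one behind dimension bounds for distinguishing quantum states [18]. The variance estimator in Theorem 3 goes back to [19] and was analyzed in [20]. The construction in Theorem 5 uses Shapley's marginal vectors [21].

## III. Data Market Preliminaries

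### A. Overview

There are data sources $\mathcal S=\{1,\dots,N\}$ and aggregators $\mathcal B=\{1,\dots,M\}$, with $M\ge2$. Source $s$ has a publicly known feature vector $x_s\in\mathbb R^d$ and produces
$$y_s=x_s^\top\theta+\epsilon_s ,$$
where $\theta$ is unknown. First the aggregators post contracts. Then the sources choose efforts, and every aggregator receives $y$. Finally payments are made.

Let $X$ be the matrix with rows $x_s^\top$, and let $V\subset\mathbb R^N$ be its column space.

**Assumption 1.** Every $x_s$ is nonzero, and any $N-1$ of the features span $\mathbb R^d$.

The second condition says that every source can be predicted from the others. For $T\subset\mathcal S$, the number of dimensions lost by deleting $T$ is
$$d_T=d-\operatorname{rank}\{x_s:s\notin T\}=\dim\{f\in V: f_s=0\text{ for all }s\notin T\}.$$

**Definition 1.** The *capacity* of the design is $\kappa=\min\{|T|/d_T: d_T>0\}$.

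In matroid theory this number is called the strength. Assumption 1 gives $\kappa>1$, and taking $T=\mathcal S$ gives $\kappa\le N/d$. If every $d$ features are independent, then $d_T=\max(0,|T|-N+d)$ and $\kappa=N/d$.

### B. Strategic Data Sources

Source $s$ privately chooses an effort $e_s\ge0$. Its utility is its expected total payment minus $e_s$.

**Assumption 2.** The errors are independent, with $\epsilon_s\sim\mathcal N(0,\sigma_s^2(e_s))$. Each $\sigma_s$ is positive, strictly decreasing, convex and twice continuously differentiable.

We let the source choose its variance $v_s=\sigma_s^2(e_s)$ directly. This ranges over a half-open interval $I_s$ with right endpoint $\bar v_s=\sigma_s^2(0)$. Let $C_s(v_s)$ be the effort required. Then $C_s'<0<C_s''$, and $C_s\to\infty$ at the left end of $I_s$. The marginal cost $-C_s'$ maps $I_s$ bijectively onto $[\underline a_s,\infty)$, where $\underline a_s=-C_s'(\bar v_s)$.

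### C. Strategic Data Aggregators

We use the reduced form of the loss derived in [1]. If $P_s^b(v)$ is the expected payment from aggregator $b$ to source $s$, then $b$ minimizes
$$\gamma^b\cdot v+\sum_sP_s^b(v).$$
The *demand* $\gamma_s^b$ accounts for $b$'s estimation error and for its rivalry with the other aggregators. Put $\Gamma_s=\sum_b\gamma_s^b$. We keep the hypotheses of [1, Theorem 1].

**Assumption 3.** For all $s$ and $b$, $\gamma_s^b>0$ and $\Gamma_s\ge\underline a_s$.

The social cost is $\Gamma\cdot v+\sum_sC_s(v_s)$. Its unique minimizer is given by $-C_s'(v_s)=\Gamma_s$, and we call this profile *efficient*.

### D. Structure of Payment Contracts

A *contract* is a measurable function $p:\mathbb R^N\to\mathbb R$ of at most polynomial growth with $p(y+f)=p(y)$ for all $f\in V$. This invariance expresses the absence of ground truth: the law of the payment does not depend on $\theta$.

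A *leave-one-out residual* for $s$ is a linear form $z_s=y_s-\sum_{l\ne s}w_{sl}y_l$ that vanishes on $V$. The contracts of [1], [2], with unbiased linear estimators, are $c-az_s^2$ with $a\ge0$. Their expected value is $c-a(v_s+(\xi v)_s)$, where the *coupling matrix* has entries $\xi_{sl}=w_{sl}^2$ and $\xi_{ss}=0$. More generally, a contract is *quadratic* if it equals $c-y^\top Qy$ with $Q$ symmetric and $QV=0$.

**Definition 2.** A contract $p$ is *noise-averse* if $\mathbb E\,p(y+\eta)\le\mathbb E\,p(y)$ at every variance profile, for every centered Gaussian vector $\eta$ independent of $y$. The coordinates of $\eta$ may be correlated.

Every concave contract is noise-averse, by Jensen's inequality. So is every even contract with convex superlevel sets, because translating a symmetric convex set cannot increase its centered Gaussian measure [22]. The class thus contains squared, absolute, Huber and truncated penalties on $z_s$, bonuses for $|z_s|$ falling below a tolerance, and sums of these over many benchmarks.

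Let $O$ have orthonormal columns spanning $V^\perp$. A contract is a function of $O^\top y$. Its expectation under noise covariance $\Sigma$ is therefore a function of $O^\top\Sigma O$, and is smooth wherever that matrix is positive definite. Since $x_s\ne0$, this includes diagonal $\Sigma$ with a single zero on the diagonal.

For the contract $p_s^b$ from $b$ to $s$, let $-Q_s^b$ be the gradient of the expectation with respect to $\Sigma$, evaluated at $\operatorname{diag}(v)$. Then
$$Q_s^bV=0,\qquad \frac{\partial P_s^b}{\partial v_l}=-(Q_s^b)_{ll},\qquad Q_s^b\succeq0\ \text{ if $p_s^b$ is noise-averse.}\tag{1}$$
We call $a_s^b=(Q_s^b)_{ss}$ the *slope* of the contract, and write $A_s=\sum_ba_s^b$. A superscript $-b$ denotes a sum over the aggregators other than $b$. We also write $p_s=\sum_bp_s^b$ and $P_s=\sum_bP_s^b$.

### E. The Game Between Aggregators

Aggregator $b$ chooses each $p_s^b$ from a menu, subject to three constraints for every $s$.

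- *Incentive compatibility (IC).* The function $x\mapsto P_s(x,v_{-s})-C_s(x)$ has $v_s$ as its unique maximizer on $I_s$, with zero first derivative and negative second derivative there. In particular $A_s=-C_s'(v_s)$.
- *Individual rationality (IR).* $P_s(v)\ge C_s(v_s)$.
- *Non-negativity.* $P_s^b(v)\ge0$.

**Definition 3.** A pair $(p,v)$ satisfying all the constraints is a *generalized Nash (GN) equilibrium* if no aggregator can lower its loss by choosing other contracts from its menus, together with a profile $v'$, that satisfy its constraints.

For quadratic contracts, IC says exactly that $A_s\ge\underline a_s$ and that $v_s$ is the source's dominant strategy. Definition 3 then reduces to the definition in [1].

**Assumption 4.** The menus are of one of the following types.

- **(M1)** Every menu contains all contracts.
- **(M2)** Every menu consists of contracts whose slope is positive at all profiles, and is closed under positive scaling and adding constants.
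- **(M3)** Every menu is a convex cone of quadratic contracts that contains all constants and some contract of positive slope.

The game of [1] is of type (M3). For that type only the variances of the errors matter, so the Gaussian assumption can be dropped.

| Notation | Meaning |
|---|---|
| $d_T$, $\kappa$ | dimensions lost by deleting $T$; capacity |
| $v_s$, $C_s(v_s)$ | variance of source $s$; effort it requires |
| $\gamma_s^b$, $\Gamma_s$ | demand of $b$ for accuracy of $s$; total demand |
| $a_s^b$, $A_s$ | slope offered by $b$ to $s$; total slope |
| $\underline a_s$ | marginal cost at zero effort |
| $Q_s^b$ | sensitivity of $P_s^b$ to the noise covariance |
| $\xi$ | coupling matrix of a family of leave-one-out residuals |

*Table I. Notation.*

## IV. Generalized Nash Equilibria and Capacity

We begin with two lemmas. The first records what equilibrium demands of one aggregator. It allows the non-negativity constraints to bind, as they do when an aggregator free-rides completely on some source.

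**Lemma 1.** *Let $(p,v)$ be a GN equilibrium, fix $b$, and define*
$$\Lambda_b(v')=\gamma^b\cdot v'+\sum_s\big[C_s(v_s')-P_s^{-b}(v')\big]_+ .$$
*Then $P_s^b(v)=[C_s(v_s)-P_s^{-b}(v)]_+$, and $\Lambda_b(v')\ge\Lambda_b(v)$ for all $v'\le v$ close to $v$. Under (M1) or (M2), the restriction $v'\le v$ is unnecessary. Moreover, there is $\lambda\in[0,1]^N$ such that*
$$\lambda_la_l^b\ \ge\ \gamma_l^b+\sum_{s\ne l}\lambda_s(Q_s^{-b})_{ll}\qquad\text{for all }l.\tag{2}$$

*Proof.* We first show that $b$ can make such a $v'$ incentive compatible. Choose a contract $q_s$ of positive slope: $-z_s^2$ under (M1), $p_s^b$ under (M2), and a member of the menu under (M3). There is a unique $t_s$ such that adding $t_sq_s$ makes $v_s'$ stationary for source $s$, given $v'_{-s}$. It satisfies $t_s\to0$ as $v'\to v$. Under (M3) slopes do not depend on the profile, so $t_s\ge0$ when $v'\le v$. In each case the new contract is in the menu.

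As a function of the source's own variance, its expected payment changes by an amount that tends to zero in $C^2[0,\bar v_s]$. Its objective therefore stays strictly concave on a fixed neighborhood of $v_s$. Outside that neighborhood the original objective is below its maximum by a positive margin, because the maximizer is unique and $C_s\to\infty$ at the left end of $I_s$. So IC holds at $v'$.

By adjusting constants, $b$ can now attain the loss $\Lambda_b(v')$, which is the least that IR and non-negativity allow. This proves the first assertions.

Take $v'=v-tn$ with $n\ge0$, and let $t\downarrow0$. Using (1), $A_s=-C_s'(v_s)$ and $[x+x']_+\le[x]_++[x']_+$, we obtain
$$\gamma^b\cdot n\le\max_{\lambda\in[0,1]^N}\sum_s\lambda_s\Big(a_s^bn_s-\sum_{l\ne s}(Q_s^{-b})_{ll}\,n_l\Big).$$
By the minimax theorem, one $\lambda$ works for all $n$ in the unit simplex. The coordinate vectors give (2). ∎

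The second lemma is the source of the capacity. A contract that is blind to $V$ cannot respond to one source without responding to others, and the total amount of this spillover is bounded below by a dimension.

**Lemma 2.** *Let $R_1,\dots,R_N$ be positive semidefinite matrices with $R_sV=0$, and let $R=\sum_sR_s$. If $R_{ll}>0$ for all $l\in T$, then*
$$\sum_{l\in T}\frac{(R_l)_{ll}}{R_{ll}}\le|T|-d_T .$$

*Proof.* Let $r_l\in(\mathbb R^N)^N$ be the vector whose $s$-th block is the $l$-th column of $R_s^{1/2}$. Then $\|r_l\|^2=R_{ll}$, and $\sum_lf_lr_l=0$ for every $f\in V$. The span of $\{r_l:l\in T\}$ therefore has dimension at most $|T|-d_T$.

Let $\Theta$ be the orthogonal projection onto this span, and let $E_l$ be the projection onto the $l$-th block. For $l\in T$ we have $r_lr_l^\top/\|r_l\|^2\preceq\Theta$, so
$$\frac{(R_l)_{ll}}{R_{ll}}=\frac{r_l^\top E_lr_l}{\|r_l\|^2}\le\operatorname{tr}(E_l\Theta).$$
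Since $\sum_{l\in T}E_l\preceq I$, the right-hand sides sum to at most $\operatorname{tr}\Theta$. ∎

### A. The Capacity Theorem

**Theorem 1.** *The following are equivalent.*

1. *$M<\kappa$.*
2. *After any one source is removed, the others contain $M$ disjoint groups whose features each span $\mathbb R^d$.*
3. *There are contracts $c_s^b-a_s^bz_s^2$ with $a_s^b>0$, where the $z_s$ are weighted least squares leave-one-out residuals, that form a GN equilibrium for all menus containing them.*
4. *For some menus satisfying Assumption 4, there is a GN equilibrium in noise-averse contracts.*

*For features in general position, these hold if and only if $N>Md$.*

Some comments are in order before the proof. The criterion does not involve demands, effort costs or the intensity of rivalry. Above capacity, it rules out every assignment of unbiased linear estimators in the game of [1], including different estimators for different aggregators. Below capacity, the contracts of [2] already suffice once the benchmark is weighted correctly, and they withstand deviations to arbitrary contracts.

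*Proof of Theorem 1.* **(1)⇔(2).** Edmonds' theorem [15] states that a finite family of vectors contains $M$ disjoint bases of its span if and only if deleting any subfamily $T'$ lowers the rank by at most $|T'|/M$. Apply it to $\mathcal S\setminus\{s\}$ for each $s$, and put $T=T'\cup\{s\}$. Statement 2 becomes $Md_T\le|T|-1$ for every nonempty $T$. This is statement 1.

**(2)⇒(3).** For each $s$, choose $M$ disjoint bases that avoid $s$. Let $q\in\mathbb R^N$ be the average of the indicator vectors of these $NM$ bases. Then $q_l\le(N-1)/(NM)<1/M$ for every $l$.

By the Cauchy–Binet formula,
$$F(t):=\log\det\sum_se^{t_s}x_sx_s^\top=\log\sum_{|J|=d}\det(X_J)^2\exp\Big(\sum_{s\in J}t_s\Big).$$
Keeping one term at a time and averaging over the chosen bases shows that $F(t)-q\cdot t$ is bounded below. A smooth function that is bounded below has points with arbitrarily small gradient. Hence there are weights $\pi_s=e^{t_s}$ for which
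$$h_s:=\partial_sF(t)=\pi_sx_s^\top\Big(\sum_l\pi_lx_lx_l^\top\Big)^{-1}x_s<\frac1M\qquad\text{for all }s.$$

Let $z_s$ be the leave-one-out residual of least squares with these weights. Its coefficients are $w_{sl}=\pi_lx_s^\top H_s^{-1}x_l$, where $H_s=\sum_{l\ne s}\pi_lx_lx_l^\top$. The Sherman–Morrison formula gives
$$\sum_l\frac{\xi_{sl}}{\pi_l}=x_s^\top H_s^{-1}x_s=\frac{h_s}{1-h_s}\cdot\frac1{\pi_s}<\frac1{(M-1)\pi_s}.\tag{3}$$
So the nonnegative matrix $(M-1)\xi$ has spectral radius below one. The same is true of $(\mathbf 1\mathbf 1^\top-I_M)\otimes\xi^\top$. By the Neumann series, the system
$$a^b=\gamma^b+\xi^\top a^{-b}\qquad(b\in\mathcal B)\tag{4}$$
has a solution with $a^b\ge\gamma^b$. This is the linear system of [1].

Since $A_s\ge\Gamma_s\ge\underline a_s$, we can define $v$ by $-C_s'(v_s)=A_s$. Choose the constants so that $P_s^b(v)=C_s(v_s)/M$. All constraints then hold.

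Suppose $b$ deviates to arbitrary contracts and a profile $v'$. By IR and (4), its loss is at least
$$\gamma^b\cdot v'+\sum_s\big(C_s(v_s')-P_s^{-b}(v')\big)=\text{const}+\sum_s\big(A_sv_s'+C_s(v_s')\big).\tag{5}$$
This is minimized at $v'=v$, where it equals $b$'s current loss.

**(3)⇒(4).** These contracts are concave, hence noise-averse.

**(4)⇒(1).** Fix $b$ and take $\lambda$ from Lemma 1. All the matrices $Q_s^j$ are positive semidefinite, so (2) gives $\lambda_l>0$ and $a_l^b\ge\gamma_l^b>0$. This holds for every aggregator.

Apply Lemma 2 to $R_s=\lambda_sQ_s^{-b}$. Here $(R_l)_{ll}=\lambda_la_l^{-b}>0$, and by (2),
$$R_{ll}\le\lambda_lA_l-\gamma_l^b\le\lambda_l(A_l-\gamma_l^b).$$
The multipliers cancel, and we obtain $\sum_{l\in T}a_l^{-b}/(A_l-\gamma_l^b)\le|T|-d_T$. Equivalently,
$$\sum_{l\in T}\frac{a_l^b-\gamma_l^b}{A_l-\gamma_l^b}\ \ge\ d_T\qquad\text{for all }b\text{ and }T.\tag{6}$$
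Each summand is strictly less than $a_l^b/A_l$. Summing over $b$ gives $|T|>Md_T$ for every nonempty $T$. ∎

Inequality (6) explains the threshold. Regard $a_l^b/A_l$ as the share of source $l$ that aggregator $b$ controls. In equilibrium, each aggregator's shares must add up to more than $d$ whole sources. The data can be copied, but these shares cannot.

### B. Social Inefficiency Below Capacity

Efficiency requires $A_s=\Gamma_s$. We measure the distortion at source $s$ by $\omega_s=\Gamma_s/A_s$, the ratio of the marginal social value of accuracy to its marginal cost. Let $\alpha=\max_{s,b}\gamma_s^b/\Gamma_s\in[1/M,1)$ be the largest demand share.

**Theorem 2.** *In every GN equilibrium in noise-averse contracts, $\omega_s\le1$ for all $s$. For every $T$ with $d_T>0$,*
$$\frac1{|T|}\sum_{s\in T}\omega_s\le\frac{|T|-Md_T}{|T|-\alpha Md_T}.\tag{7}$$
*In particular, some source has $A_s/\Gamma_s\ge(\kappa-\alpha M)/(\kappa-M)$.*

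*If $N>Md$, all ordinary least squares leverages are equal, and all the $\gamma_s^b$ are equal, then some such equilibrium attains (7) with $T=\mathcal S$.*

*Proof.* We showed above that $a_s^b\ge\gamma_s^b$, so $\omega_s\le1$. The denominators in (6) are at least $A_l-\alpha\Gamma_l$. Summing (6) over $b$ gives
$$\sum_{l\in T}\frac{1-\omega_l}{1-\alpha\omega_l}\ge Md_T.\tag{8}$$
The summand is concave and decreasing in $\omega_l$, so Jensen's inequality gives (7).

Now suppose the projection $H$ onto $V$ has constant diagonal $d/N$. It dominates the projection onto the vectors of $V$ supported in $T$. Taking traces over $T$ gives $|T|d/N\ge d_T$, so $\kappa=N/d$. With equal weights, the coupling matrix has off-diagonal entries $H_{sl}^2/(1-d/N)^2$. It is symmetric, and by (3) its row sums are $1/(\kappa-1)$. The solution of (4) then has $\omega_s=(\kappa-M)/(\kappa-1)$ for every $s$. This is (7) with $\alpha=1/M$. ∎

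The bound holds for all effort functions. It becomes a bound on the price of anarchy once they are specified. In the next example, precision grows linearly with effort.

**Corollary 1.** *Suppose $\sigma_s^2(e)=1/(1+e)$ and all $\Gamma_s$ are equal. Put $\omega^*=(N-Md)/(N-\alpha Md)$. Every GN equilibrium in noise-averse contracts has social cost at least $\frac12\big(\sqrt{\omega^*}+1/\sqrt{\omega^*}\big)$ times the optimum.*

*Proof.* Here $v_s=A_s^{-1/2}$, so source $s$ contributes $\sqrt{\Gamma_s}\,(\omega_s^{1/2}+\omega_s^{-1/2})-1$ to the social cost. At the optimum it contributes $2\sqrt{\Gamma_s}-1$. The function $\omega^{1/2}+\omega^{-1/2}$ is convex and decreasing on $(0,1]$. Apply Jensen's inequality and (7) with $T=\mathcal S$. Dropping the terms $-1$ only lowers the ratio. ∎

With equal demands and $N=Md+1$, even the best such equilibrium is worse than the optimum by a factor of at least $\frac12\sqrt{N-d}$.

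## V. Unrestricted Contracts

We now drop noise aversion. The outcome depends on whether the sources are exactly risk neutral.

### A. Risk-Neutral Sources

Let $\Pi$ be the orthogonal projection onto $V^\perp$, and let $\circ$ denote the entrywise product.

**Theorem 3.** *Under (M1), an efficient GN equilibrium exists for every demand profile if and only if $\Pi\circ\Pi$ is invertible.*

Invertibility requires $(N-d)(N-d+1)/2\ge N$, and this inequality is sufficient for almost every $X$ [20, Proposition 2.1 and Theorem 1]. About $d+\sqrt{2d}$ risk-neutral sources can therefore serve any number of aggregators efficiently.

*Proof.* Suppose $\Pi\circ\Pi$ is invertible, and put
$$\hat v=(\Pi\circ\Pi)^{-1}\big((\Pi y)\circ(\Pi y)\big).$$
Then $\mathbb E\,\hat v=v$. Let $p_s^b=c_s^b-\gamma_s^b\hat v_s$, with constants that split the cost of the efficient efforts equally. These are quadratic contracts with $A=\Gamma$ and no coupling. The bound (5) applies unchanged, so they form an efficient equilibrium.

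Suppose instead that $\Pi\circ\Pi$ is singular. Since $n^\top(\Pi\circ\Pi)n=\|\Pi\operatorname{diag}(n)\Pi\|_F^2$, there is $n\ne0$ with $\Pi\operatorname{diag}(n)\Pi=0$. After relabeling and scaling, $n_1=1$. Every expected payment is constant along the direction $n$.

Take $\gamma_1^b=t$ with $t$ large, and $\gamma_s^b=\underline a_s$ for $s\ne1$. In an efficient equilibrium all efforts are positive, so by IR some $b$ has $P_1^b(v)>0$. By Lemma 1, the term of $\Lambda_b$ for source 1 is then positive at $v$. The derivative of $\Lambda_b$ in the direction $n$ is therefore at most
$$\gamma^b\cdot n-\Gamma_1+\sum_{s\ne1}\Gamma_s|n_s|=-(M-1)t+O(1).$$
For large $t$ this contradicts Lemma 1. ∎

### B. Slightly Risk-Averse Sources

The contracts just constructed cancel the coupling by adding terms that carry no further information about the source's effort. A risk-averse source must be compensated for these terms, so any aggregator gains by offsetting them. We show that this brings back the capacity.

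Consider the following common agency game, in the style of [9]. Aggregators may offer any contracts, and there is no non-negativity constraint. Each total payment $p_s$ must take values in $[-\bar p,\bar p]$. Some bound of this kind is needed to exclude the rare, enormous penalties of Mirrlees [23].

Source $s$ has utility $\mathbb E\,U_s(p_s)-e_s$, where $U_s$ is continuous, strictly increasing and strictly concave on $[-\bar p,\bar p]$. IC now requires only that $v_s$ maximize this utility given $v_{-s}$. IR requires that the maximum be nonnegative. Equilibrium is otherwise as in Definition 3. We measure the departure from risk neutrality by
$$\delta=\max_s\sup_x|U_s(x)-x|.$$

Call $v\in\prod_sI_s$ a *limit outcome* for the bound $\bar p$ if it is a limit of equilibrium profiles of such games, with $\delta\to0$ and with demands converging to $\gamma$. Let $\xi(v)$ be the coupling matrix of least squares with weights $1/v_s$.

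**Theorem 4.** *Suppose $\Gamma_s>M\underline a_s$ for all $s$. For every $\bar e$ there is $\bar p_0$ with the following property. If $\bar p\ge\bar p_0$ and $v$ is a limit outcome with all efforts at most $\bar e$, then the marginal costs $A_s=-C_s'(v_s)$ satisfy*
$$A=\Gamma+(M-1)\,\xi(v)^\top A.\tag{9}$$
*Consequently $M<\kappa$, and (7) holds with $\alpha=1/M$.*

*Conversely, suppose $M<\kappa$. Then there are effort functions and demands satisfying the hypothesis, and a profile $v$ that is a limit outcome for every sufficiently large $\bar p$.*

No restriction on the shape of the contracts appears here. Suppose $M\ge\kappa$, and fix any $\bar e$ and any $\bar p\ge\bar p_0$. By compactness, once $\delta$ is small, either there is no equilibrium or every equilibrium has an effort above $\bar e$. Since the optimal social cost is fixed, the price of anarchy is then arbitrarily large. Below capacity, (9) shows that the efficient equilibria of Theorem 3 are not limit outcomes for large $\bar p$.

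*Proof.* The converse is proved in the Appendix. The direct part has three steps.

*Step 1: total payments are functions of leave-one-out residuals.* Consider an equilibrium with profile $v$, and fix $s$. Let $\hat\theta$ be the least squares estimate from $y_{-s}$ with weights $1/v_l$. Write $y-X\hat\theta=(z_s,r)$, where $r$ collects the coordinates other than $s$. By invariance, $p_s(y)=p_s(z_s,r)$.

The Gaussian residual $r$ is independent of $(y_s,\hat\theta)$. So whatever effort $s$ chooses, $r$ is independent of $z_s$ and has the same law. Define $G_s$ by
$$U_s(G_s(z))=\mathbb E_r\,U_s(p_s(z,r)).$$
The payment $G_s(z_s)$ lies in $[-\bar p,\bar p]$ and gives the source the same expected utility as $p_s$ at each of its efforts. By strict concavity, it is strictly cheaper unless $p_s=G_s(z_s)$ almost everywhere. Any aggregator can bring it about by offering $G_s(z_s)-p_s^{-b}$. Hence $p_s=G_s(z_s)$ almost everywhere.

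It follows that, for all $v'$,
$$P_s(v')=g_s\big(v_s'+(\xi(v)v')_s\big),\qquad g_s(\tau)=\mathbb E\,G_s(\sqrt\tau Z),\tag{10}$$
where $Z$ is standard normal. If $e_s=0$, the same comparison with the constant $U_s^{-1}(\mathbb E\,U_s(p_s))$ shows that $G_s$ is constant.

*Step 2: bounded efforts can be bought almost at cost.* Let $I_s(e)$ be the compact interval of variances reached by efforts in $[0,e]$. Put $\mathcal K=\prod_sI_s(\bar e+1)$. Fix a leave-one-out residual $z$ for $s$.

For $v'\in\mathcal K$, consider $q=c+\beta\cos(z/R)$. If $s$ chooses variance $x$ and the others choose $v'_{-s}$, then
$$\mathbb E\,q=c+\beta e^{-(x+w)/(2R^2)},$$
where $w$ is the variance of the benchmark. Choose $\beta>0$ and $c$ so that $\mathbb E\,q-C_s(x)$ and its derivative vanish at $x=v_s'$. The derivative at a general $x$ has the sign of $\psi(x)-\psi(v_s')$, where
$$\psi(x)=\log(-C_s'(x))+x/(2R^2).$$

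Take $R$ large, independently of $v'$. Then $\psi$ is strictly decreasing on $I_s(\bar e+2)$, and to the left of that interval it exceeds its maximum over $I_s(\bar e+1)$. So $v_s'$ is the global maximizer of $\mathbb E\,q-C_s$.

By compactness, $|q|\le\bar p_0-1$ for some $\bar p_0$ independent of $v'$ and $s$. If $\bar p\ge\bar p_0$ and $\delta\le1$, then $U_s^{-1}(q)$ is an allowed total payment. It satisfies IC and IR at $v'$, and its expected cost is at most $C_s(v_s')+\delta$.

*Step 3: passing to the limit.* Let $v^n\to v$ be equilibrium profiles. Write $C=\sum_sC_s$ and $P^n=\sum_sP_s^n$, and define
$$\Psi_n(v')=\Gamma^n\cdot v'+MC(v')-(M-1)P^n(v').$$
Each aggregator can replace the total payments by those of Step 2. Summing the resulting $M$ equilibrium inequalities gives
$$\Gamma^n\cdot v^n+P^n(v^n)\le\Psi_n(v')+MN\delta_n\qquad(v'\in\mathcal K).$$
IR gives $C(v^n)\le P^n(v^n)+N\delta_n$. Hence $\Psi_n(v^n)\le\Psi_n(v')+2MN\delta_n$.

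Pass to a subsequence along which each $G_s^n$ converges weak-$*$ in $L^\infty(\mathbb R)$, and each source has either zero effort for all $n$ or positive effort for all $n$. The Gaussian density and its $\tau$-derivative are continuous from $\tau>0$ into $L^1$. So the $g_s^n$ and their derivatives converge locally uniformly, to $g_s$ and $g_s'$. By (10), $\Psi_n$ converges uniformly on $\mathcal K$ to a differentiable function $\Psi$, and $v$ minimizes $\Psi$ on $\mathcal K$.

Put $\tilde a_s=-g_s'(v_s+(\xi(v)v)_s)$. For a source with zero effort, $\tilde a_s=0$ and $A_s=\underline a_s$. For a source with positive effort, its first-order condition passes to the limit and gives $\tilde a_s=A_s$, because $|U_s^n(G_s^n)-G_s^n|\le\delta_n$.

Each $v_l$ can be decreased within $\mathcal K$, so
$$0\ge\partial_l\Psi(v)=\Gamma_l-MA_l+(M-1)\big(\tilde a_l+(\xi(v)^\top\tilde a)_l\big).$$
For a source with zero effort this would give $\Gamma_l\le M\underline a_l$, contrary to the hypothesis. So $\tilde a=A$, and then $A_l\ge\Gamma_l>\underline a_l$. Thus $v$ is interior to $\mathcal K$ and equality holds. This is (9).

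Finally, let $\zeta_s$ be the coefficient vector of the residual $z_s$ at $v$, and apply Lemma 2 to $R_s=A_s\zeta_s\zeta_s^\top$. By (9),
$$\frac{(R_l)_{ll}}{R_{ll}}=\frac{A_l}{A_l+(\xi(v)^\top A)_l}=\frac{M-1}{M-\omega_l}.$$
Lemma 2 then rearranges to (8) with $\alpha=1/M$. Each summand of (8) is below one, so $M<\kappa$, and (7) follows as before. ∎

## VI. Voluntary Data Sharing

We return to risk-neutral sources. The joint IR constraint asks only that a source prefer accepting all offers to accepting none. It is natural to ask what remains of the capacity when full sharing must also survive a source's option to decline some of its offers.

Let each menu consist of all noise-averse quadratic contracts. Keep IC, and replace IR by
$$P_s(v)-C_s(v_s)\ \ge\ W_s(J):=\max_{x\in I_s}\Big[\sum_{j\in J}P_s^j(x,v_{-s})-C_s(x)\Big]\quad\text{for all }J\subset\mathcal B.\tag{11}$$
These constraints imply IR and non-negativity. They apply to deviations as well.

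**Theorem 5.** *Suppose $\gamma_s^b>\underline a_s$ for all $s$ and $b$. The game with constraints (11) has a GN equilibrium for every $M$. In every GN equilibrium, some source $s$ has*
$$\frac{A_s}{\min_b\gamma_s^b}\ \ge\ (\kappa-1)\left[\Big(\frac{\kappa}{\kappa-1}\Big)^M-1\right]\ \ge\ (\kappa-1)\big(e^{M/\kappa}-1\big).\tag{12}$$
*If all ordinary least squares leverages are equal and all the $\gamma_s^b$ are equal, then some equilibrium attains the first bound at every source.*

With equal demands, the efficient value of the left side is $M$. The unavoidable distortion is thus small when $M\ll\kappa$ and exponential when $M\gg\kappa$.

*Proof.* Write $P_s^j(v)=k_s^j(v)-a_s^jv_s$, where $k_s^j$ does not depend on $v_s$ and is nonincreasing in the other variances. Let
$$\varphi_s(a)=\min_x\,[ax+C_s(x)].$$
This function is concave, vanishes at $0$, and is strictly concave on $[\underline a_s,\infty)$. With $a_s^J=\sum_{j\in J}a_s^j$, we have
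$$W_s(J)=\sum_{j\in J}k_s^j-\varphi_s(a_s^J).$$
Given IC, (11) says that $W_s(\mathcal B)\ge W_s(J)$. Call $J$ *tight* at $s$ if equality holds. For $b\notin J$, the constraint can be written as
$$P_s^b(v)\ge m_{s,J}(v):=C_s(v_s)+a_s^{-b}v_s-\sum_{j\notin J\cup\{b\}}k_s^j(v)-\varphi_s(a_s^J).\tag{13}$$

*Existence.* Fix any leave-one-out residuals. Define $a^b=\gamma^b+\xi^\top\sum_{j>b}a^j$ by backward recursion, and let $v$ be the induced profile. Choose the constants so that
$$k_s^b(v)=\varphi_s\big(a_s^{\{1,\dots,b\}}\big)-\varphi_s\big(a_s^{\{1,\dots,b-1\}}\big).$$
Concavity gives $W_s(J)\le0$ for all $J$, with equality for initial segments, including $\mathcal B$. So (11) holds.

If $b$ deviates to a profile $v'$, then (13) with $J=\{1,\dots,b-1\}$ bounds its loss below by a constant plus $\sum_s(A_sv_s'+C_s(v_s'))$. This bound is minimized at $v$ and equals the current loss there. So we have an equilibrium.

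With equal leverages, ordinary least squares gives $\xi^\top\mathbf 1=\rho\mathbf 1$, where $\rho=1/(\kappa-1)$. If all demands equal $\gamma$, then $a_s^b=\gamma(1+\rho)^{M-b}$. Summing over $b$ gives equality in the first bound of (12).

*Lower bound.* Consider any equilibrium. Let $b$ lower $v_l$ by $t\ge0$, by adding a leave-one-out penalty to its contract with $l$. For $J\ni b$, the constraint reads
$$\sum_{j\notin J}k_s^j\ge\varphi_s(A_s)-\varphi_s(a_s^J).$$
It remains true, because the left side does not fall and, by concavity, the right side does not rise. It also does not involve $b$'s constants. So $b$ can pay each source exactly $\max_{J\not\ni b}m_{s,J}$.

At $t=0$ it must already be doing so. The maximizing sets are therefore the tight sets that omit $b$. The right derivative of its loss at $t=0$ is nonnegative, which gives
$$a_l^b\ge\gamma_l^b+\sum_{s\ne l}\ \min_{J\text{ tight at }s,\ b\notin J}\ \sum_{j\notin J\cup\{b\}}(Q_s^j)_{ll}.\tag{14}$$

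In particular every slope $a_s^b$ exceeds $\underline a_s$. If neither of $J,J'$ contains the other, strict concavity then gives
$$W_s(J)+W_s(J')<W_s(J\cup J')+W_s(J\cap J').$$
Tight sets maximize $W_s$, so they form a chain. Order the aggregators at each source $s$ so that its tight sets are initial segments. A tight set that omits $b$ also omits everyone after $b$.

Let $R_s^{(i)}$ be the sum of $Q_s^j$ over the last $i$ aggregators at $s$, and let $t_s^{(i)}=(R_s^{(i)})_{ss}$. Put $\underline\gamma_l=\min_b\gamma_l^b$. Sum (14) over the last $k$ aggregators at $l$. At any other source they occupy $k$ distinct positions, and $(R_s^{(i)})_{ll}$ is nondecreasing in $i$. Hence
$$t_l^{(k)}\ge k\underline\gamma_l+\sum_{i=0}^{k-1}\sum_{s\ne l}(R_s^{(i)})_{ll}.\tag{15}$$

Let $T$ attain the minimum in Definition 1. As $(R_s)$ ranges over positive semidefinite families with $R_sV=0$, the vectors
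$$\Big(\sum_{s\ne l}(R_s)_{ll}-\rho\,(R_l)_{ll}\Big)_{l\in T}$$
form a convex cone. No member has all coordinates negative. Otherwise every ratio in Lemma 2 would exceed $1-1/\kappa$, and their sum would exceed $|T|-d_T$. By separation, there is a nonzero $u\ge0$, supported on $T$, whose inner product with every member of the cone is nonnegative.

Weighting (15) by $u$ gives
$$u\cdot t^{(k)}\ge k\,u\cdot\underline\gamma+\rho\sum_{i<k}u\cdot t^{(i)}.$$
By induction, $u\cdot t^{(k)}\ge\rho^{-1}\big((1+\rho)^k-1\big)\,u\cdot\underline\gamma$. Since $t^{(M)}=A$, some source satisfies (12). ∎

## VII. Closing Remarks

One number determined by the regression design controls competition for unverifiable data. It is the exact threshold for equilibrium in noise-averse contracts. It is also the threshold for arbitrary contracts under slight risk aversion, and it sets the rate at which incentives grow when sources choose among offers. The breakdown found in [1] therefore cannot be removed by a better estimator or a better penalty on disagreement. Theorems 3 and 4 suggest a role for a market operator, who can require decoupled contracts that competing aggregators would not sustain on their own.

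Our results concern pure strategies, unbounded effort, linear models and contracts that have no access to ground truth. For contracts that are not quadratic, they also use Gaussian noise. It remains open how many aggregators can be supported when an operator gives each of them only part of the data.

## Appendix: The Converse in Theorem 4

Let $M<\kappa$. Take the weights $\pi$ from the proof of Theorem 1, and put $v_s=1/\pi_s$. By (3), $(M-1)\xi(v)$ has spectral radius below one. So
$$A=\big(I-(M-1)\xi(v)^\top\big)^{-1}\mathbf 1$$
is positive. Let $\gamma_s^b=1/M$, and let
$$C_s(x)=A_sv_s^2\,(1/x-1/\bar v_s),\qquad 0<x\le\bar v_s.$$
Choose $\bar v_s>v_s$ so large that $M\underline a_s<1$. These costs satisfy Assumption 2, $-C_s'(v_s)=A_s$, and $C_s''$ is bounded away from zero.

*The contracts.* Let $z_s$ be the leave-one-out residuals for the weights $\pi$. Put $q_s=c_s-\beta_s\min(z_s^2,R_s^2)$, with $c_s$ and $\beta_s$ chosen so that $q_s$ has mean $C_s(v_s)$ and slope $A_s$ at $v$.

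As $R_s\to\infty$, the function $\tau\mapsto\mathbb E\min(\tau Z^2,R_s^2)$ converges to $\tau$ together with two derivatives, uniformly on bounded subsets of $(0,\infty)$. So $\beta_s\to A_s$ and $c_s$ converges. For every large $\bar p$, continuity lets us choose $R_s$ with $\beta_sR_s^2-c_s=\bar p$. Then $q_s$ is $c_s-\beta_sz_s^2$ clipped to $[-\bar p,\bar p]$.

Fix $\bar p$ so large that each $\mathbb E\,q_s-C_s$ is strictly concave in the source's own variance, and
$$\Psi_0(v')=\mathbf 1\cdot v'+MC(v')-(M-1)\sum_s\mathbb E_{v'}q_s$$
is strongly convex. By the choice of $A$, $\nabla\Psi_0(v)=0$.

For $0<\eta<1/(2\bar p)$, let $\Phi(x)=x+\eta(x^2-\bar p^2)$. This is an increasing, strictly convex bijection of $[-\bar p,\bar p]$. Take $U_s=\Phi^{-1}$, so that $\delta\le\eta\bar p^2$. Let every aggregator offer $\Phi(q_s)/M$. Then IC and IR hold at $v$. The total expected payment at $v'$ is $\sum_s\mathbb E_{v'}q_s+\eta D_1(v')$, where $D_1$ is bounded, smooth and independent of $\eta$.

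*The cost of a deviation.* Suppose an aggregator implements $v'$, and let $q_s'\in[-\bar p,\bar p]$ be the utility of the new total payment to $s$. IR gives $\mathbb E\,\Phi(q_s')\ge C_s(v_s')-\eta\bar p^2$.

Near $v$ we need a sharper bound. Let $z'$ be the leave-one-out residual for $s$ with weights $1/v'_l$, let $\tau'$ be its variance, and put $\ell=(z'^2-\tau')/(2\tau'^2)$. By the independence shown in Step 1, $\ell$ is the score of the residual vector with respect to the variance of $s$. So IC implies $\mathbb E[q_s'\ell]=C_s'(v_s')$.

Choose constants $m,n$ such that $m+n\ell=c_s-\beta_sz_s^2$ when $v'=v$. Let $\chi(t)=\min_{|x|\le\bar p}(x^2-2tx)$. The minimum is attained by clipping $t$. Pointwise,
$$q_s'^2\ge2(m+n\ell)q_s'+\chi(m+n\ell).$$
For $\eta$ so small that $1+2\eta m\ge0$, IC and IR therefore give
$$\mathbb E\,\Phi(q_s')\ge C_s(v_s')+\eta\big[2mC_s(v_s')+2nC_s'(v_s')+\mathbb E\,\chi(m+n\ell)-\bar p^2\big].$$
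Equality holds for $v'=v$ and $q_s'=q_s$.

Let $D_2(v')$ be the sum of the brackets over $s$. It does not depend on $\eta$. It is $C^2$ near $v$, because $\ell$ has the law of $(Z^2-1)/(2\tau')$, which has no atoms, and $\chi'$ is Lipschitz and piecewise linear.

*Equilibrium.* Put $D=MD_2-(M-1)D_1$, and give each aggregator the demand vector $(\mathbf 1-\eta\nabla D(v))/M$. For $v'$ in a fixed neighborhood of $v$, $M$ times the deviator's loss is at least
$$\Psi_0(v')+\eta\big(D(v')-\nabla D(v)\cdot v'\big),$$
with equality when it does not deviate. For small $\eta$, this function is convex on the neighborhood and stationary at $v$, so $v$ minimizes it there.

Outside the neighborhood, $M$ times the loss is at least $\Psi_0(v')-O(\eta)$, uniformly in $v'$. There $\Psi_0$ exceeds $\Psi_0(v)$ by a fixed positive margin. So for small $\eta$ no deviation is profitable. Letting $\eta\to0$ shows that $v$ is a limit outcome. ∎
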